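\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Welfare Bounds for Dynamic R\&D Competition with Strategic Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much competition can raise or lower the probability of innovation in the two-stage R\&D game of Song and Zhao, extended to $n$ identical firms. No Nash equilibrium, including the asymmetric and mixed ones, does better than the best fully secret race among at most $n$ firms. If exit dates are non-random, or if there are two firms, none does worse than both monopoly and the fully secret race among $n$ firms. For every prior and cost at which research is worthwhile, we construct equilibria with at most $n$ firms that approach both bounds. It follows that competition multiplies the monopoly success probability by less than $2n/(n+1)$. With non-random exit, it preserves at least a fraction equal to the survival probability of a Poisson branching process whose mean is the reward-to-cost ratio. Neither constant can be improved.
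\end{abstract}

\section{Introduction}

An agency that wants a new engine or a new drug can give the project to one firm or open it to several. When the first step of the research may be impossible, this choice affects how long anyone keeps trying. A firm that hears nothing from its rivals cannot tell whether they have failed, left, or succeeded in secret. The last possibility keeps it hopeful about the project, but also lowers the reward it can expect. Since the firms themselves decide what to reveal, either force may prevail. How much can the agency gain from competition if it picks the number of firms and the division of the reward in the best way? And how much can it lose?

Song and Zhao \cite{SZ} determine the sign of the comparison for two firms that follow a symmetric ``disclose-withhold-exit'' equilibrium. Let $\gamma$ be the flow cost of research divided by the product of the total reward and the success rate of a feasible project. They find that competition is better than monopoly if $\gamma<1/2$ and worse if $\gamma>1/2$, and they propose a larger number of firms as an extension. In this paper we determine how far the comparison can be pushed. We allow any number $n$ of identical firms, and we impose neither symmetry nor a cutoff form on strategies. Of their three parameter assumptions, we keep only the one saying that a monopolist would start the project.

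We first bound the probability $W$ that the project is completed. Let $W_k$ be this probability in a benchmark race among $k$ firms in which nothing is revealed and all solvers share the reward equally. It is computed from one polynomial equation, and $W_1$ is the monopoly value. We prove that
\[
\min\{W_1,W_n\}\ \le\ W\ \le\ \max_{1\le k\le n}W_k .
\]
The upper bound holds in every Nash equilibrium, and an equilibrium always exists. The lower bound holds whenever exit dates are non-random, and in every equilibrium when $n=2$. Conversely, every value strictly between the bounds occurs in an equilibrium with at most $n$ firms, for a suitable division of the reward and a suitably slow second stage. Thus no equilibrium pattern of disclosure and exit achieves more than secrecy combined with a limit on entry.

Secondly, we obtain comparisons with monopoly that do not depend on the prior. In every equilibrium,
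\[
\frac{W}{W_1}\le\max\Big\{1,\ \frac{2n(1-\gamma)}{n+1-2\gamma}\Big\},
\]
and this is sharp for each $n$ and $\gamma$. A second firm therefore adds less than one third to the probability of innovation, and no number of firms doubles it. In the other direction, with non-random exit, $W/W_1$ is at least the positive root $\ell$ of $\ell=1-e^{-\ell/\gamma}$. This is the best constant valid for all $n$. For three or more firms that randomize their exit, we prove a weaker guarantee, which is within a factor of two of $\ell$.

Section 2 discusses earlier work and Section 3 sets up the game. Section 4 contains the results and an example, and Section 5 concludes. The longer proofs are in the appendices.

\section{Literature Review}

Choi \cite{Choi} studies a two-stage race with an unknown success rate and observable progress. Bloch and Markowitz \cite{BM} study delayed disclosure when success rates are known. Song and Zhao \cite{SZ} combine learning with voluntary disclosure and unobserved exit. The game, the welfare criterion and the disclose-withhold-exit form of our examples come from their paper. So does the observation that a firm conceals a solution just before its rival leaves, which our Lemma \ref{late} extends to arbitrary strategies and any number of firms. All our comparisons refer to the arXiv version of their paper.

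The other work closest to ours is that of Halac, Kartik and Liu \cite{HKL}. They study symmetric equilibria of one-stage contests in which a designer observes successes and commits to a disclosure policy. Our benchmark is their hidden equal-sharing contest. Its stopping condition, and the role of the threshold $1/2$ in comparing it with a public winner-takes-all contest, are due to them. In a broad class of mechanisms, they show that it is optimal to share the prize and to disclose after a certain number of successes. In our game each firm controls its own information. The contribution is to show that the benchmarks with \emph{different numbers of firms} enclose the equilibrium outcomes of this game, and to find the resulting sharp constants.

Bimpikis, Ehsani and Mostagir \cite{BEM} design awards and disclosure in a contest with intermediate progress. Kocourek \cite{Koc} and Kim and Poggi \cite{KP} examine incentives to conceal progress in other two-firm races. Worst-case welfare comparisons have been made for the sharing of partial progress by Banerjee, Goel and Krishnaswamy \cite{BGK}, and for static search with equal sharing by Nakajima \cite{Nak}. Those comparisons concern completion time or the allocation of searchers, whereas ours concern the decision to give up.

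\section{Model}

\subsection{The R\&D Competition Game}

There are $n\ge2$ firms, time is continuous, and there is no discounting. Each firm solves stage 1 at a common Poisson rate $\lambda$, independently given $\lambda$. The rate is $H>0$ with probability $\alpha\in(0,1)$ and zero otherwise. Work on stage 1 costs $c>0$ per unit of time. A firm may exit at any date, and exit is final and unobserved.

We call a firm that has solved stage 1 a \textbf{holder}. A holder works on stage 2, which is costless and is solved at rate $\mu>0$. It may disclose its stage 1 solution at any date, and it discloses everything if it finishes stage 2. We call either event an \textbf{announcement}. At the first announcement, a reward $p_1>0$ is divided equally among the current holders. After a voluntary disclosure, all firms that have not exited work on stage 2. The first firm to finish stage 2 receives $p_2>0$. If an exit and a disclosure fall on the same date, the exit comes first. For $n=2$ this is the game of \cite{SZ}.

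Put $\gamma=c/(H(p_1+p_2))$. Our only standing assumption is the following.

\medskip
\textbf{A1.} $\gamma<\alpha$.
\medskip

Song and Zhao also assume $p_1H>p_2\mu$ (their A2) and a further inequality (their A3). Our examples satisfy A2, but the bounds need neither condition.\footnote{Dropping A3 matters. In the units chosen below, let $\Delta=-\ln(p_1-\mu p_2)/(1+\mu)$, $u=e^{-\Delta}$ and $\omega=\int_0^\Delta e^{-r-\mu(\Delta-r)}dr$. Then A3 reads $(u+\omega/2)/\gamma\ge u+\omega+1/u$. Since $u+\omega\le1<1/u$, it implies $\gamma<1/2$, and so excludes the case in which monopoly beats duopoly.}

We choose the units of time and money so that $H=1$ and $p_1+p_2=1$. Then $c=\gamma$. We write
\[
M=\gamma\,\frac{1-\alpha}{\alpha}\in(0,1-\gamma).
\]

\subsection{Strategy, Information and Equilibrium}

No decision remains after an announcement, because staying is then free. A pure strategy of firm $j$ therefore consists of an exit date $\tau_j\in[0,\infty]$ and a measurable plan $d_j(s)\in[s,\infty]$, which gives the disclosure date of a solution found at $s$. Both apply as long as nobody has announced. Firms may randomize privately and independently. An \textbf{equilibrium} is a Nash equilibrium. It has \textbf{non-random exit} if each $\tau_j$ is a constant. The constants may differ across firms, and disclosure may still be random.

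Unless stated otherwise, probabilities are conditional on $\lambda=H$. We divide payoffs by $\alpha$. The payoff of firm $j$ is then its expected reward net of cost when $\lambda=H$, minus $M\E\tau_j$.

Let $X_j$ be the exponential time that firm $j$ needs for stage 1, and call $j$ a \textbf{solver} if $X_j<\tau_j$. Give each firm an independent Poisson clock of rate $\mu$. The firm finishes stage 2 at the first tick after it obtains the stage 1 solution. Let $A_j$ be the date at which $j$ would announce if nobody did so earlier, with $A_j=\infty$ for a non-solver. Define
\[
q_j=\Pr(j\text{ is not a solver})=\E e^{-\tau_j},\qquad
w_j(t)=\Pr(j\text{ is a solver and }A_j>t).
\]
The function $w_j$ is nonincreasing, with values in $[0,1-q_j]$. As in \cite{SZ}, \textbf{welfare} is the unconditional probability that the project is completed:
\[
W=\alpha(1-F),\qquad F=\prod_{j=1}^n q_j .
\]

Fix a firm $i$. Let $K$ be the number of solvers among its rivals, and put $A_{-i}=\min_{j\ne i}A_j$ and $S_i(t)=\Pr(A_{-i}>t)$. Since $1/(1+K)=\int_0^1\theta^Kd\theta$, independence gives
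\begin{equation}\label{Gprob}
\E\Big[\one\{A_{-i}>t\}\Big(\frac1{1+K}-\gamma\Big)\Big]=G(q,w(t)),
\end{equation}
where
\[
G(q,w)=\int_0^1\prod_{j\ne i}(q_j+\theta w_j)\,d\theta-\gamma\prod_{j\ne i}(q_j+w_j).
\]
Given a disclosure plan, let $V_i(t)$ be the expected reward from solving at $t$, counted only on the event $A_{-i}>t$. Moving the exit date from $a$ to $b>a$ changes the payoff of firm $i$ by
\begin{equation}\label{incr}
\int_a^b\Big[e^{-t}\big(V_i(t)-\gamma S_i(t)\big)-M\Big]dt+B .
\end{equation}
Here $B\ge0$ is the value of the spillovers from voluntary disclosures by rivals at dates in $[a,b)$.

Two elementary facts will be used repeatedly.

\begin{lem}\label{finite}
In every equilibrium, $\tau_j\le1/M$ almost surely for all $j$.
\end{lem}

\begin{proof}
A pure strategy with exit date $\tau$ pays at most $1-M\tau$, and immediate exit pays zero.
\end{proof}

\begin{lem}\label{delay}
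Suppose that a holder postpones disclosure from $t$ to $t'\in(t,\infty]$. In every realization in which it would have won $p_2$, it still does. Its share of $p_1$ is unchanged unless a rival solves stage 1 between $t$ and $t'$.
\end{lem}

\begin{proof}
Nothing changes if another announcement occurs by $t$. Otherwise, all current holders work on stage 2 as before. Any other firm that later obtains the solution is present at $t$, and would have obtained it at $t$ under the original plan. So no rival finishes earlier. The set of holders changes only if a rival solves stage 1.
\end{proof}

\section{Results}

\subsection{Characterization of the Welfare Range}

We begin with the benchmark. Suppose that $k$ firms work until a common date $t$, that nothing is revealed, and that the solvers share the whole reward. With $x=e^{-t}$, a solver's expected share is
\[
\varphi_k(x)=\int_0^1\big(\theta+(1-\theta)x\big)^{k-1}d\theta=\frac{1+x+\dots+x^{k-1}}{k}.
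\]
A firm is indifferent about stopping at $t$ when
\begin{equation}\label{bench}
x\big(\varphi_k(x)-\gamma\big)=M .
\end{equation}
The left side is convex, vanishes at $0$, and exceeds $M$ at $1$. Hence there is a unique root $x_k\in(0,1)$. Define
\[
F_k=x_k^k,\qquad W_k=\alpha(1-F_k).
\]
In particular, $W_1=(\alpha-\gamma)/(1-\gamma)$ is the welfare under monopoly.

It is convenient to write the left side of \eqref{bench} as a function of the failure probability. For $F\in(0,1)$, let
\[
g_k(F)=F^{1/k}\big(\varphi_k(F^{1/k})-\gamma\big),\qquad g_\infty(F)=\frac{1-F}{-\ln F}-\gamma .
\]
The function $g_\infty$ is strictly increasing. Let $F_\infty$ solve $g_\infty(F)=M$, and put $W_\infty=\alpha(1-F_\infty)$. For every $k\le\infty$,
\begin{equation}\label{sign}
g_k(F)-M\ \text{ has the sign of }\ F-F_k .
\end{equation}

\begin{lem}\label{shape}
If $1\le j\le k\le l\le\infty$, then $W_k\ge\min\{W_j,W_l\}$. Also $W_k\to W_\infty$ as $k\to\infty$. If $\alpha\le1/2$, then $W_k$ is nondecreasing in $k$.
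\end{lem}

\begin{proof}
Fix $F=e^{-s}$ and put $a=(1-F)/s$. Then $g_k(F)=\Phi(s/k)$, where
\[
\Phi(t)=\frac{at}{e^t-1}-\gamma e^{-t},\qquad \Phi(0)=a-\gamma=g_\infty(F).
\]
Thus $g_k\to g_\infty$ pointwise, and \eqref{sign} gives $F_k\to F_\infty$. We have $\Phi'(t)=e^{-t}(\gamma-aR(t))$ with
\[
R(t)=\frac{t-1+e^{-t}}{(1-e^{-t})^2}=\sum_{m\ge2}\frac{(1-e^{-t})^{m-2}}{m},
\]
which increases from $1/2$. So $\Phi$ is quasi-concave. At $F=\max\{F_j,F_l\}$, both $g_j(F)$ and $g_l(F)$ are at least $M$. Hence $g_k(F)\ge M$, and $F_k\le F$.

Finally, at $F=F_\infty$ we have $a=\gamma/\alpha$. If $\alpha\le1/2$, then $\Phi$ is decreasing, so $W_k\le W_\infty$ for all $k$. It follows that $W_{k+1}\ge\min\{W_k,W_\infty\}=W_k$.
\end{proof}

Now take an arbitrary equilibrium. Let $T\le1/M$ be the largest essential supremum of the exit dates, and call a firm that attains it a \textbf{last firm}. We have $T>0$, since otherwise a short period of research would be profitable by A1.

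\begin{lem}\label{late}
Let $i$ be a last firm. There is $\delta\in(0,T)$ such that, almost surely, no solver $j\ne i$ plans to disclose at a date in $(T-\delta,T)$.
\end{lem}

\begin{proof}
Choose $\delta\in(0,T)$ with $(n-1)\delta<\frac12p_2e^{-(n-1)T}$. Suppose that a solver $j\ne i$ plans to disclose at $t\in(T-\delta,T)$. Condition on its not having finished stage 2 by $t$, which has positive probability. Let $\pi=\max_{l\ne j}\Pr(\tau_l>t)$. Then $\pi>0$ because $i$ is a last firm.

Consider withholding forever instead. The probability that some rival solves stage 1 after $t$ is at most $(n-1)\delta\pi$. By Lemma \ref{delay}, this bounds the expected loss. On the other hand, with probability at least $\pi e^{-(n-1)T}$, some rival is present at $t$ and every rival $l$ has $X_l>T$. On this event, the chance of winning $p_2$ rises from at most $1/2$ to $1$. The net gain is strictly positive, so such plans have probability zero.
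\end{proof}

Spillovers can keep a firm in the race even when its own research is unprofitable. Lemma \ref{late} says that they cannot do so at the very end. The last moment of research must pay for itself, and this gives the first of the next two inequalities.

\begin{lem}\label{margin}
(a) In every equilibrium, if $i$ is a last firm, there are $w_j\in[0,1-q_j]$, $j\ne i$, such that $e^{-T}G(q,w)\ge M$.

(b) Suppose that exit is non-random or that $n=2$. If $i$ has the smallest $q_i$, there are $w_j\in[0,1-q_j]$, $j\ne i$, such that $q_iG(q,w)\le M$.
\end{lem}

\begin{proof}
(a) Let $K_t$ be the number of rival solvers with $X_j\le t$. If firm $i$ solves at $t$ before any announcement, it must share $p_1$ with these rivals and race against them for $p_2$. Its expected reward is therefore at most $1/(1+K_t)$. Since $\Pr(K_t\ne K)\le(n-1)(T-t)$, equation \eqref{Gprob} gives, for every plan and every $t<T$,
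\[
V_i(t)-\gamma S_i(t)\le G(q,w(t))+(n-1)(T-t).
\]
Almost every pure strategy used by $i$ is a best reply. So there are best replies with exit dates $\tau\le T$ arbitrarily close to $T$. Compare such a reply with exit at $\tau-\varepsilon>T-\delta$. In \eqref{incr} we have $B=0$ by Lemma \ref{late}, so the integrand is nonnegative at some $t\in(\tau-\varepsilon,\tau)$. Letting these dates tend to $T$ proves the claim, with $w_j=w_j(T-)$.

(b) Since $q_i=\E e^{-\tau_i}$, firm $i$ uses a best reply whose exit date satisfies $e^{-\tau}\ge q_i$. Let it stay until $\tau+\varepsilon$ instead, and withhold forever a solution found in the extra time. If nobody has yet announced, such a solution earns at least $1/(1+K)$ in expectation. With non-random exit, this is because $\tau=T$, so the only rivals left are the $K$ holders. With $n=2$, it is because the firm earns $1$ against a non-solver and at least $1/2$ against a solver. By \eqref{Gprob} and \eqref{incr},
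\[
\int_\tau^{\tau+\varepsilon}\big[e^{-t}G(q,w(t))-M\big]dt\le0 .
\]
Hence $e^{-\tau}G(q,w(\tau+))\le M$. The claim follows from $q_i\le e^{-\tau}$ and $M>0$.
\end{proof}

In Lemma \ref{margin}, the whole strategy of a rival enters through two numbers, $q_j$ and $w_j$. Optimizing over these numbers yields our main theorem.

\begin{thm}\label{main}
Under A1, the $n$-firm game has an equilibrium for all $p_1,p_2,\mu>0$. Every equilibrium satisfies
\[
W\le\max_{1\le k\le n}W_k .
\]
If the equilibrium has non-random exit, or if $n=2$, it also satisfies
\[
W\ge\min\{W_1,W_n\}.
\]
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

To see why the upper bound takes this form, fix the total amount of research and ask how to make its last moment as attractive as possible. Research whose outcome is public discourages the last firm exactly as its own research does, so it can be reassigned to that firm. Secret research is least threatening when it is concentrated in few rivals, because a rival can claim only one share. This leaves several firms that do equal amounts of research and at most one that does less. A convexity argument then shows that this remaining firm should do either a full amount or nothing.

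The next theorem shows that the bounds cannot be tightened.

\begin{thm}\label{sharp}
Fix $\gamma<\alpha$ and $k\ge2$. For every number strictly between $W_1$ and $W_k$, there are $p_1,p_2,\mu>0$, with $p_1+p_2=1$ and $p_1>\mu p_2$, and cutoffs $0<t_1<t_2$, such that the following profile is an equilibrium of the $k$-firm game with that welfare. Each firm
\begin{align*}
&\text{discloses at once a solution found before }t_1,\\
&\text{withholds any later solution until stage 2 is finished, and}\\
&\text{exits at }t_2\text{ if it has no solution}.
\end{align*}
There are also equilibria of this form with welfare arbitrarily close to $W_1$, and arbitrarily close to $W_k$. In all of them the prescribed behavior is optimal at every date.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

Fix $\alpha$ and $\gamma$, and consider all equilibria with non-random exit, for all divisions of the reward, all $\mu$, and all numbers of firms from $1$ to $n$. By Lemma \ref{shape} and the two theorems, the closure of the set of their welfare levels is exactly
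\[
\Big[\min\{W_1,W_n\},\ \max_{k\le n}W_k\Big].
\]
The lower end is approached with exactly $n$ firms. So is the upper end if $n=2$ or $\alpha\le1/2$. In other cases our examples for the upper end may use fewer firms.

\subsection{Welfare Analysis}

We now measure the gain and the loss relative to monopoly. Write $z_+=\max\{z,0\}$ and
\[
\rho_n(\gamma)=\frac{2n(1-\gamma)}{n+1-2\gamma}.
\]
Let $\ell(\gamma)\in(0,1)$ be the positive root of $\ell=1-e^{-\ell/\gamma}$. It is the survival probability of a branching process with Poisson offspring of mean $1/\gamma$.

\begin{prop}\label{ratio}
Assume A1.

(a) Every equilibrium satisfies
\[
\frac W{W_1}\le\max\{1,\rho_n(\gamma)\}<\frac{2n}{n+1}.
\]

(b) Every equilibrium with non-random exit satisfies $W/W_1\ge\ell(\gamma)$.

(c) Every equilibrium satisfies
\[
\frac W{W_1}\ge\frac{1-\gamma}{1-\gamma+(1-\frac1n)(\gamma-\frac1n)_+}\ge1-\gamma>\frac{\ell(\gamma)}2 .
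\]

As $\alpha$, $p_1$ and $\mu$ vary, the first bound in (a) is best possible for each $n$ and $\gamma$. For each $\gamma$, the bound in (b) is the best one valid for all $n$. The first bound in (c) is best possible for $n=2$ and each $\gamma$.
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

For two firms, the ratio $W/W_1$ therefore lies between $1$ and $4(1-\gamma)/(3-2\gamma)$ in every equilibrium, and both ends are sharp. This gives the size of the effect whose sign is found in \cite{SZ}. Letting $\gamma\to0$ shows that the constants $4/3$ for two firms, $2n/(n+1)$ for $n$ firms, and $2$ for arbitrarily many firms cannot be lowered.

Since $\rho_n(\gamma)\le1$ when $\gamma\ge1/2$, one half of the ranking in \cite{SZ} extends to every $n$ and every equilibrium: at high cost, competition never beats monopoly. The other half needs a condition on the prior.

\begin{prop}\label{rank}
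Fix $\gamma<\alpha$. The inequality $W\ge W_1$ holds for all $n$, $p_1$ and $\mu$, and all equilibria with non-random exit, if and only if
\begin{equation}\label{safe}
\ln\frac{\alpha}{1-\alpha}-\ln\frac{\gamma}{1-\gamma}\le\frac{\alpha-\gamma}{\gamma(1-\gamma)}.
\end{equation}
This condition holds whenever $\alpha\le1/2$. For every $\gamma$, it fails when $\alpha$ is close to $1$.
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

When the project is doubtful, firms quit mainly out of pessimism, and secrecy slows the arrival of bad news. When it is almost surely feasible, they quit mainly because they expect to share the reward. A large field can then be harmful however small the cost is.
\vspace{3ex}

\noindent\textbf{Numerical Example}

Take $\alpha=0.9$ and $\gamma=0.4$. Equation \eqref{bench} gives the following values.
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&\infty\\\hline
W_k&0.8333&0.8586&0.8466&0.8326&0.8218&0.7681
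\end{array}
\]
By Lemma \ref{shape}, $W_2$ is the largest term of the whole sequence. No number of firms, division of the reward or choice of equilibrium gives more. With two or three firms and non-random exit, competition is at least as good as monopoly. With four firms it can already be worse, although $\gamma<1/2$. With many firms, the probability that a feasible project is abandoned can rise from $7.4\%$ under monopoly to more than $14\%$.
\vspace{3ex}

\noindent\textbf{Discussion}

The factor $2$ does not require identical firms. Suppose that firm $j$ has its own rate $H_j$ and cost $c_j$, while feasibility and $\mu$ remain common. If $W>0$, choose the unit of time so that a last firm $i$ has $H_i=1$. The proofs of Lemmas \ref{late} and \ref{margin}(a) go through with $n-1$ replaced by $\sum_jH_j$, and with firm $i$'s values $\gamma_i$ and $M_i$. They give $q_iG\ge M_i$, which forces $\gamma_i<1$. A shared reward is at most $1/2$, so
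\[
M_i\le(1-\gamma_i)F+(\tfrac12-\gamma_i)_+(1-F).
\]
Rearranging, $W\le(\alpha-\gamma_i)/\min\{1-\gamma_i,\frac12\}$. This is at most twice the welfare from giving the project to firm $i$ alone.

The upper bound also applies to a designer who runs a public winner-takes-all contest until $t_1$ and a hidden equal-sharing contest afterwards, a format considered in \cite{HKL}. If the $n$ agents stop at $t_2\ge t_1$, their stopping condition is $e^{-t_2}G(q,w)=M$, with $q_j=e^{-t_2}$ and $w_j=e^{-t_1}-e^{-t_2}$. Part I of Appendix A shows that some fully hidden contest with at most $n$ agents does at least as well. The argument does not cover disclosure triggered by the total number of successes, because silence is then not an intersection of independent events.

\section{Conclusion}

In the game of Song and Zhao with $n$ identical firms, no equilibrium completes the project more often than the best secret race among at most $n$ firms. With non-random exit, the secret races also determine the worst outcome. Simple disclose-withhold-exit equilibria with at most $n$ firms approach both extremes.

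One case is left open. For $n\ge3$ and $\gamma>1/n$, we do not know whether the lower bound $\min\{W_1,W_n\}$ survives randomized exit, and we have proved only Proposition \ref{ratio}(c). The difficulty is that a rival's disclosure can bring a third firm into stage 2, so a holder may earn less than it would in a secret race.

\begin{thebibliography}{99}

\bibitem{BGK} Banerjee, S., Goel, A., and Krishnaswamy, A. K. Re-incentivizing discovery: Mechanisms for partial-progress sharing in research. arXiv:1612.04485.

\bibitem{BEM} Bimpikis, K., Ehsani, S., and Mostagir, M. Designing dynamic contests. \emph{Operations Research 67} (2019), 339--356.

\bibitem{BM} Bloch, F., and Markowitz, P. Optimal disclosure delay in multistage R\&D competition. \emph{International Journal of Industrial Organization 14} (1996), 159--179.

\bibitem{Choi} Choi, J. P. Dynamic R\&D competition under ``hazard rate'' uncertainty. \emph{RAND Journal of Economics 22} (1991), 596--610.

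\bibitem{HKL} Halac, M., Kartik, N., and Liu, Q. Contests for experimentation. \emph{Journal of Political Economy 125} (2017), 1523--1569.

\bibitem{JS} Jackson, M. O., and Swinkels, J. M. Existence of equilibrium in single and double private value auctions. \emph{Econometrica 73} (2005), 93--139.

\bibitem{KP} Kim, Y., and Poggi, F. Strategic concealment in innovation races. Working paper.

\bibitem{Koc} Kocourek, P. Revealing private information in a patent race. CERGE-EI Working Paper 693, 2021.

\bibitem{Nak} Nakajima, Y. The shared discovery paradox: How a one-answer rule turns better information into worse search. arXiv:2607.18045.

\bibitem{SZ} Song, Y., and Zhao, M. Dynamic R\&D competition under uncertainty and strategic disclosure. arXiv:1610.03715. A later version appeared in \emph{Journal of Economic Behavior and Organization} (2021).

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{main}}

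The proof has three parts. The first two use a common change of variables. Given $w_j\in[0,1-q_j]$ for $j\ne i$, put
\[
\sigma_j=q_j+w_j\in(0,1],\qquad y_j=q_j/\sigma_j\in[q_j,1].
\]
Then
\begin{equation}\label{change}
G(q,w)=\big(I(y)-\gamma\big)\prod_{j\ne i}\sigma_j,\qquad
I(y)=\int_0^1\prod_{j\ne i}\big(\theta+(1-\theta)y_j\big)d\theta .
\end{equation}

\textbf{Part I: the upper bound.} Take $i$ and $w$ from Lemma \ref{margin}(a), and set $z=e^{-T}\prod_{j\ne i}\sigma_j$. Since $e^{-T}\le q_j$ for every firm $j$, we have
\[
z\le y_j\le1,\qquad z\big(I(y)-\gamma\big)\ge M,\qquad f:=z\prod_{j\ne i}y_j=e^{-T}\prod_{j\ne i}q_j\le F .
\]

Suppose that two coordinates $y_a,y_b$ lie strictly between $z$ and $1$. Their two factors in $I$ multiply to
\[
\theta^2+\theta(1-\theta)(y_a+y_b)+(1-\theta)^2y_ay_b .
\]
Move them apart, keeping their product fixed, until one reaches $z$ or $1$. This raises their sum, so it raises $I$, and it leaves $f$ unchanged. After finitely many such steps there is $k\in\{1,\dots,n-1\}$ such that $k-1$ coordinates equal $z$, one equals $fz^{-k}\in[z,1]$, and the rest equal $1$. In particular,
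\[
f^{1/k}\le z\le f^{1/(k+1)} .
\]
Expanding the factor that contains $fz^{-k}$, we obtain $M\le J(z)$, where
\[
J(v)=\int_0^1\theta v\big(\theta+(1-\theta)v\big)^{k-1}d\theta
+f\int_0^1(1-\theta)\Big(\frac\theta v+1-\theta\Big)^{k-1}d\theta-\gamma v .
\]
The first integral is a polynomial in $v$ with nonnegative coefficients. The second is such a polynomial in $1/v$. Hence $J$ is convex on $(0,\infty)$.

At $v=f^{1/k}$ the exceptional coordinate $fv^{-k}$ equals $1$, so $J(v)=g_k(f)$. At $v=f^{1/(k+1)}$ it equals $v$, so $J(v)=g_{k+1}(f)$. By convexity,
\[
M\le\max\{g_k(f),g_{k+1}(f)\}.
\]
By \eqref{sign}, $F\ge f\ge\min\{F_k,F_{k+1}\}$. Since $k+1\le n$, the upper bound follows.

\medskip
\textbf{Part II: the lower bound.} Take $i$ and $w$ from Lemma \ref{margin}(b), and let $\bar y$ be the geometric mean of the $n-1$ numbers $y_j$. Since $q_i\le F^{1/n}$,
\[
1\ge\bar y\ge(F/q_i)^{1/(n-1)}\ge F^{1/n}.
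\]
The function $u\mapsto\ln(\theta+(1-\theta)e^u)$ is convex, so Jensen's inequality gives $I(y)\ge\varphi_n(\bar y)$. Put $r=1/\bar y-1\in[0,F^{-1/n}-1]$. By \eqref{change},
\[
M\ge q_iG(q,w)=F\,\frac{I(y)-\gamma}{\bar y^{\,n-1}}\ge F\,\frac{\varphi_n(\bar y)-\gamma}{\bar y^{\,n-1}}=F\psi(r),
\]
where
\[
\psi(r)=\sum_{l=0}^{n-1}\binom{n-1}{l}\Big(\frac1{l+1}-\gamma\Big)r^l .
\]
Let $m\ge0$ be the largest integer with $1/(m+1)\ge\gamma$. In $r^{1-m}\psi'(r)$, the terms with $l\le m$ have nonnegative coefficients and nonpositive exponents. The other terms have negative coefficients and positive exponents. So this function is nonincreasing on $(0,\infty)$, and $\psi$ is quasi-concave. Its minimum over an interval is therefore at an endpoint, which gives
\[
M\ge\min\big\{F\psi(0),\,F\psi(F^{-1/n}-1)\big\}=\min\{g_1(F),g_n(F)\}.
\]
By \eqref{sign}, $F\le\max\{F_1,F_n\}$.

\medskip
\textbf{Part III: existence.} We pass to a limit of finite games and use incentives to rule out ties, a method familiar from auction theory (see \cite{JS}).

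Fix an integer $L>1/M$. In the $m$-th finite game, exit and disclosure dates lie in the grid $\{0,1/m,\dots,L\}$, and disclosure plans are constant on each cell of the grid. Take a mixed equilibrium of each game. The proof of Lemma \ref{finite} gives $\tau_j\le1/M$, so disclosure at $L$ is equivalent to withholding forever.

Write $D_j=d_j(X_j)$, with the irrelevant value $D_j=L$ if $X_j>L$. Along a subsequence, the law of $(\tau_j,X_j,D_j)$ converges weakly for each $j$. In the limit, $\tau_j\le1/M$, the variables $\tau_j$ and $X_j$ are independent, and $D_j\ge\min\{X_j,L\}$. We can write $D_j$ as a measurable function of $\tau_j$, $X_j$ and an independent uniform variable. So the limit law comes from a mixed strategy.

Realized payoffs are bounded functions of these triples and the stage 2 clocks, and they are continuous except where dates coincide. Coincidences that involve a clock tick, or $X_j$ and $\tau_j$, or $X_j$ and a date of another firm, have probability zero. The equalities $D_j=X_j$, $D_j=D_l$ and $\tau_j=\tau_l$ cause no discontinuity, and a solver's own exit date is irrelevant. It remains to exclude $D_j=\tau_l$ for a solver $j$ and a firm $l\ne j$.

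Fix $t\le1/M$ and $\delta>0$ with $t+2\delta<L$. Let $U=(t-\delta,t+\delta)$, and let $E$ be the event that $X_j<\tau_j$, $D_j\in U$ and $\tau_l\in U$. In a finite game with $m>1/\delta$, let $b$ be the first grid point at or after $t+\delta$. Given $(\tau_j,X_j,D_j,\tau_l)$, with probability at least $e^{-(n-1+\mu)L}$ every firm $h\ne j$ has $X_h>L$ and $j$ does not finish stage 2 by $D_j$. Call this event $E'$, and put $\eta=p_2e^{-(n-1+\mu)L}/n^2$. Consider two deviations.

First, firm $l$ can move its exit dates in $U$ to $b$. This costs at most $3\delta(\gamma+M)\le3\delta$ and never lowers its reward. On $E\cap E'\cap\{\tau_l\le D_j\}$ it gains at least $p_2/n$ in expectation. Hence $\eta\Pr(E,\tau_l\le D_j)\le3\delta$.

Second, firm $j$ can move its disclosure dates in $U$ to $b$. By Lemma \ref{delay}, it loses at most $3(n-1)\delta$. On $E\cap E'\cap\{\tau_l>D_j\}$ it removes at least one competitor from stage 2, and gains at least $p_2/n^2$ in expectation. Hence $\eta\Pr(E,\tau_l>D_j)\le3(n-1)\delta$.

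Thus $\Pr(E)\le3n\delta/\eta$. Since $E$ is open, the same bound holds in the limit. Letting $\delta\to0$ shows that the disclosure date of a solver $j$ and the exit date of $l$ have no common atom. By independence, they coincide with probability zero. The equilibrium payoffs therefore converge to the payoffs of the limit profile, which are nonnegative.

Finally, take a pure deviation from the limit profile. We may assume that it exits by $1/M$ and discloses by $L$. Delay its exit and all its disclosures by a small $\varepsilon>0$, truncating at $L$. By Lemma \ref{delay}, this loses at most $n\varepsilon$. For all but countably many $\varepsilon$, the delayed strategy almost surely produces no tie between a disclosure and another firm's exit. It is a limit in probability of grid strategies, and their payoffs in the finite equilibria converge to its payoff against the limit profile. So it is not profitable. Letting $\varepsilon\to0$ shows that the original deviation is not profitable either. \qed

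\section{Proof of Theorem \ref{sharp}}

We choose the length $\Delta=t_2-t_1$ of the withhold region and a small $\mu$, and then solve for $p_1$ and $t_1$. The proof has four parts.

\medskip
\textbf{Part I: choose the parameters.} Let the $k-1$ rivals of a firm follow the profile, and condition on none of them solving before $t_1$. At date $t_1+s$, with $s\in[0,\Delta]$, a rival has not solved stage 1 with probability $e^{-s}$. It is a holder that has not announced with probability
\[
\omega(s)=\int_0^se^{-r-\mu(s-r)}dr .
\]
Put
\[
S(s)=\big(e^{-s}+\omega(s)\big)^{k-1},\qquad Z(s)=\int_0^1\big(e^{-s}+\theta\omega(s)\big)^{k-1}d\theta .
\]
Counted on the event that no rival has announced, a holder's rewards from disclosing at $s<\Delta$ and from withholding forever are, respectively,
\begin{align*}
D(s)&=p_1Z(s)+\frac{p_2}{k}S(s),\\
V(s)&=\int_s^\Delta\mu e^{-\mu(r-s)}S(r)\,dr+e^{-\mu(\Delta-s)}Z(\Delta).
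\end{align*}
For the second formula, note that with $N$ holders the game ends at rate $N\mu$ and each holder then expects $1/N$. After $\Delta$ the number of holders is fixed. Define
\[
p_1=\frac{kV(0)-1}{k-1},\qquad p_2=1-p_1,\qquad h(s)=e^{-s}\big(V(s)-\gamma S(s)\big).
\]
This choice of $p_1$ gives $D(0)=V(0)$.

All these expressions are smooth in $(s,\Delta,\mu)$, including at $\mu=0$. At $\mu=0$,
\[
S(s)=1,\qquad Z(s)=\varphi_k(e^{-s}),\qquad V(s)=\varphi_k(e^{-\Delta})\in(1/k,1).
\]
Fix a compact interval $C\subset(0,-\ln x_k)$. At $\mu=0$, for all $\Delta\in C$ and $s\in[0,\Delta]$,
\begin{equation}\label{strict}
0<p_1<1,\quad p_1>\mu p_2,\quad V'(s)>D'(s),\quad h(\Delta)>M>(k-1)\mu,\quad h'(s)<0 .
\end{equation}
Indeed, $V'=0>D'$, the inequality $h(\Delta)>M$ follows from $e^{-\Delta}>x_k$, and $h'=-h<0$. By compactness, \eqref{strict} holds on the same set for all sufficiently small $\mu>0$. For such a $\mu$, define $t_1>0$ by
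\[
e^{-kt_1}h(\Delta)=M,
\]
and put $t_2=t_1+\Delta$.

\medskip
\textbf{Part II: the disclosure rule is optimal.} By \eqref{strict}, $V\ge D$ on $[0,\Delta)$. For a holder at $s$, planning to disclose at $s'\in[s,\Delta)$ instead of never changes the reward by $e^{-\mu(s'-s)}(D(s')-V(s'))\le0$. From $t_2$ on, only holders remain and disclosure makes no difference. So withholding is optimal from $t_1$ on.

Before $t_1$, silence means that all rivals are present and have not solved stage 1. Disclosure pays $p_1+p_2/k$, which is also the best continuation value at $t_1$. While a holder waits, it finishes stage 2 at rate $\mu$, and gains $p_2(k-1)/k$ relative to this value. A rival solves and discloses at rate $k-1$, and the holder loses $p_1/2$. The net rate of gain from waiting is
\[
(k-1)\Big(\frac{\mu p_2}{k}-\frac{p_1}{2}\Big)<0 .
\]
Immediate disclosure is therefore optimal.

\medskip
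\textbf{Part III: the exit date is optimal.} We show that the marginal payoff from staying is positive before $t_2$ and negative afterwards.

At $t<t_1$, a firm earns $p_1+p_2/k$ at rate $1$ from its own research, and $p_2/k$ at rate $k-1$ from spillovers. These flows add up to $1$. Since $V\le S\le1$, we have $h(\Delta)\le1-\gamma$. The marginal payoff is thus
\[
e^{-kt}(1-\gamma)-M>e^{-kt_1}h(\Delta)-M=0 .
\]

At $t_1+s$ with $0\le s<\Delta$, the marginal payoff is $e^{-kt_1}h(s)-M$. It is positive because $h'<0$.

For $s>\Delta$, the marginal payoff is $e^{-kt_1-s}\widehat G(s)-M$. Here $\widehat G(s)$ is the value of $G$ at $q_j=e^{-\Delta}$ and $w_j=\omega(\Delta)e^{-\mu(s-\Delta)}$. Each derivative $\partial G/\partial w_j$ is a difference of two numbers in $[0,1]$. Hence
\[
|\widehat G'(s)|\le(k-1)\mu<M<e^{\Delta}h(\Delta)=\widehat G(\Delta).
\]
It follows that $\widehat G(s)\le(1+s-\Delta)\widehat G(\Delta)<e^{s}h(\Delta)$, and the marginal payoff is negative.

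\medskip
\textbf{Part IV: compute welfare.} The failure probability is
\[
F=e^{-kt_2}=\frac{Me^{-k\Delta}}{h(\Delta)},
\]
which is continuous in $(\Delta,\mu)$. At $\mu=0$, it tends to $M/(1-\gamma)=F_1$ as $\Delta\to0$, and to $F_k$ as $\Delta\to-\ln x_k$. So both values can be approached with $\mu>0$. Given a target strictly between them, choose $C$ so that, at $\mu=0$, the values at its endpoints lie on opposite sides of the target. This remains true for small $\mu>0$, and the intermediate value theorem supplies $\Delta\in C$. \qed

\section{Proofs of Propositions \ref{ratio} and \ref{rank}}

We use the identity $(1-\gamma)W_1=\alpha(1-\gamma-M)$ and the following consequence of the arithmetic-geometric mean inequality:
\begin{equation}\label{amgm}
0\le F^{1/k}-F\le\Big(1-\frac1n\Big)(1-F)\qquad\text{for }1\le k\le n .
\end{equation}

\textbf{Proposition \ref{ratio}(a).} Since $x^j+x^{k-1-j}\le1+x^{k-1}$ for $x\in[0,1]$ and $0\le j\le k-1$, we have $\varphi_k(x)\le(1+x^{k-1})/2$. Equation \eqref{bench} then gives
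\[
M\le(1-\gamma)F_k+(\tfrac12-\gamma)(x_k-F_k).
\]
By \eqref{amgm}, for $k\le n$,
\[
(1-\gamma)W_1\ge W_k\Big[1-\gamma-\Big(1-\frac1n\Big)\Big(\frac12-\gamma\Big)_+\Big].
\]
This says that $W_k\le\max\{1,\rho_n(\gamma)\}W_1$, and Theorem \ref{main} gives the bound.

As $\alpha\downarrow\gamma$, we have $M\uparrow1-\gamma$ and $x_n\to1$. By l'H\^opital's rule,
\begin{equation}\label{limit}
\frac{W_n}{W_1}=\frac{(1-\gamma)(1-x_n^n)}{1-\gamma-x_n(\varphi_n(x_n)-\gamma)}
\longrightarrow\frac{n(1-\gamma)}{\frac{n+1}2-\gamma}=\rho_n(\gamma).
\end{equation}
By Theorem \ref{sharp}, equilibria with $n$ firms approach both ratios $1$ and $\rho_n(\gamma)$.

\medskip
\textbf{Proposition \ref{ratio}(b).} By Theorem \ref{main} and Lemma \ref{shape}, $W\ge\min\{W_1,W_\infty\}$. Write $F_\infty=e^{-s}$, so that $(1-e^{-s})/s=\gamma+M$. Then
\[
(1-\gamma)\frac{W_1}{W_\infty}=\frac{1}{1-e^{-s}}-\frac1s=:\chi(s).
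\]
The function $\chi$ increases from $\chi(0+)=1/2$, because $\chi'(s)=s^{-2}-(2\sinh(s/2))^{-2}>0$. The number $s^*=\ell(\gamma)/\gamma$ satisfies $(1-e^{-s^*})/s^*=\gamma$. Hence $s<s^*$, and
\[
\chi(s)<\chi(s^*)=\frac{1-\gamma}{\ell(\gamma)} .
\]
This gives $W_\infty>\ell(\gamma)W_1$. It also gives $\ell(\gamma)<2(1-\gamma)$.

As $\alpha\uparrow1$, we have $s\to s^*$ and $W_\infty/W_1\to\ell(\gamma)$. Since $W_n\to W_\infty$, Theorem \ref{sharp} shows that the constant is best possible.

\medskip
\textbf{Proposition \ref{ratio}(c).} Let $i$ have the smallest $q_i$, and put $Q=\prod_{j\ne i}q_j$. A solution found before any announcement and withheld forever earns $1$ if no rival is a solver. Otherwise it earns at least $1/n$ in expectation. Thus
\[
V_i(t)-\gamma S_i(t)\ge(1-\gamma)Q-(\gamma-\tfrac1n)_+(1-Q).
\]
The deviation in the proof of Lemma \ref{margin}(b) now gives
\[
M\ge(1-\gamma)F-(\gamma-\tfrac1n)_+(q_i-F).
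\]
Since $q_i\le F^{1/n}$, inequality \eqref{amgm} yields
\[
(1-\gamma)W_1\le W\Big[1-\gamma+\Big(1-\frac1n\Big)\Big(\gamma-\frac1n\Big)_+\Big],
\]
and the bracket is at most $1$. For $n=2$ the resulting bound equals $\min\{1,\rho_2(\gamma)\}$. It is sharp by \eqref{limit} and Theorem \ref{sharp}.

\medskip
\textbf{Proposition \ref{rank}.} By Theorems \ref{main} and \ref{sharp} and Lemma \ref{shape}, the infimum of welfare over the equilibria in question is $\min\{W_1,W_\infty\}$. By \eqref{sign}, $W_\infty\ge W_1$ if and only if $g_\infty(F_1)\ge M$, that is, $-\ln F_1\le W_1/\gamma$. Substituting $F_1=\gamma(1-\alpha)/(\alpha(1-\gamma))$ gives \eqref{safe}.

The function $u\mapsto\ln(u/(1-u))$ is concave on $(0,1/2]$ and has derivative $1/(\gamma(1-\gamma))$ at $\gamma$. So \eqref{safe} holds for $\alpha\le1/2$. As $\alpha\to1$, its left side diverges while its right side stays bounded. \qed

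\end{document}
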